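# Monotone Improvement without Convergence: The Worst-Case Surrogate Tolerance of the Gaussian IGO Flow with Convex Weights Is Exponentially Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Akimoto (GECCO 2022) proved that the rank-μ update CMA-ES with a small learning rate decreases the expected value of a convex quadratic objective whenever its surrogate has Kendall correlation $\tau$ above a threshold independent of the dimension $d$. We ask which threshold guarantees convergence to the optimum. We fix the population size, take convex, non-affine weights, and study the mean flow of the algorithm. On the sphere function, for large $d$ and a sufficiently small initial step size, we construct time-varying convex quadratic surrogates with $1-\tau=O(2^{-d})$ under which the flow improves monotonically and converges to a non-optimal point. Conversely, for a constant $K$ depending only on the weights, $1-\tau\le K^{-d}$ implies linear convergence on every strictly convex quadratic from every initial state. The worst-case tolerance is therefore $e^{-\Theta(d)}$. The same holds for the Pearson correlation of the weights. With non-quadratic surrogates, the negative result extends to the stochastic algorithm, which with high probability stalls for exponentially many iterations in the inverse learning rate.

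## 1 Introduction

Surrogate-assisted variants of the covariance matrix adaptation evolution strategy (CMA-ES) rank their candidate solutions with a cheap function $g$ in place of an expensive objective $f:\mathbb R^d\to\mathbb R$. A common rule accepts $g$ when its Kendall rank correlation $\tau$ with $f$ exceeds a fixed threshold [10].

Akimoto [1] analyzed this rule within information-geometric optimization (IGO) [14]. For the rank-μ update CMA-ES on a convex quadratic, he found a threshold below one, determined by the weights alone, above which the expected objective value decreases at every iteration if the learning rate is small [1, Theorem 5.2]. He proved an analogue for the Pearson correlation of the weights [1, Theorem 6.3], and conjectured that both thresholds can be lowered.

A decreasing sequence of objective values need not approach the minimum. This leads to our question: *how large must the correlation be for monotone improvement to be strengthened to convergence?*

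All our results assume a fixed population size and convex, non-affine weights (Assumption 2.1). The first three concern the mean flow.

- On the sphere, for large $d$ and a sufficiently small initial step size, surrogates with $1-\tau=O(2^{-d})$ can cause convergence to a non-optimal point (Theorem 4.2).
- From such initial states, no threshold below one prevents a delay proportional to $2^d$ (Theorem 4.3).
- The condition $1-\tau\le K^{-d}$ guarantees global linear convergence on strictly convex quadratics (Theorem 5.1). Thus exponential dependence on $d$ is the correct order.
- The stochastic algorithm with small learning rates can be made to follow the failing trajectory, while satisfying the hypotheses of [1, Theorem 5.2] at every iteration (Theorem 6.1).

## 2 Information-Geometric Optimization

**Update with a surrogate.** The state is $\theta=(m,C)$, with $C$ positive definite. A *surrogate* is a measurable function whose level sets have Lebesgue measure zero. The algorithm samples $\lambda$ independent points from $\mathcal N(m,C)$, sorts them by increasing $g$ as $x_{1:\lambda},\dots,x_{\lambda:\lambda}$, and moves to $\theta+\alpha\Delta_g$, where

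$$
\Delta_g=\sum_{k=1}^\lambda w_k\big(x_{k:\lambda}-m,\ (x_{k:\lambda}-m)(x_{k:\lambda}-m)^{\mathsf T}-C\big).
$$

Progress is measured by $J(\theta)=\mathbb E_\theta f(x)$.

**Assumption 2.1.** We have $\lambda\ge3$, $w_1\ge\dots\ge w_\lambda\ge0$ and $\sum_kw_k=1$. The second differences $w_k-2w_{k+1}+w_{k+2}$ are nonnegative and not all zero.

This is assumed throughout. It holds for the default positive weights $w_k\propto\max\{\ln\frac{\lambda+1}{2}-\ln k,0\}$. The positive constants $K,K',\beta,d_0$, and those implicit in $\lesssim$, depend only on $\lambda$ and the weights. The values of $K$ and $K'$ may change between occurrences.

**Expected update.** Define

$$
u(p)=\lambda\sum_{k=1}^\lambda w_k\binom{\lambda-1}{k-1}p^{k-1}(1-p)^{\lambda-k}.
$$

Assumption 2.1 gives $u'<0<u''$ on $(0,1)$. Write $x=m+Bz$, with $BB^{\mathsf T}=C$ and $z\sim\mathcal N(0,I)$, and regard $f$ and $g$ as functions of $z$. Let $U_g=F_g(g(z))$, where $F_g$ is the distribution function of $g(z)$. By [1, Section 3],

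$$
\mathbb E[\Delta_g\mid\theta]=(Ba,BGB^{\mathsf T}),\qquad
v_g:=(a,G)=\mathbb E\big[u(U_g)\,(z,\ zz^{\mathsf T}-I)\big].
$$

We use the Fisher norm $\|(a,G)\|^2=|a|^2+\frac12\|G\|_F^2$.

**Correlations.** The population Kendall correlation is $\tau=1-2P$, where $P$ is the probability that $f$ and $g$ order two independent samples differently. Let $\rho$ be the Pearson correlation of $u(U_f)$ and $u(U_g)$, and let $K_w=\mathbb E(u(U_f)-u(U_g))^2$. Bessel's inequality and [1, Propositions 4.1 and 6.1] give

$$
\|v_g\|\lesssim1,\qquad
\|v_g-v_f\|^2\le K_w=2\operatorname{Var}(u(U_f))(1-\rho)\lesssim1-\tau. \tag{1}
$$

**Mean flow.** A *trajectory* is a locally Lipschitz curve $\theta(t)$, $t\ge0$, such that for almost every $t$ there is a surrogate $g_t$ with $\dot\theta=\mathbb E[\Delta_{g_t}\mid\theta]$. Conditions on $\tau$ and $\rho$ refer to $g_t$ under $\theta(t)$, for almost every $t$. As in [1], the surrogate may change over time.

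## 3 Expected Update on Quadratic Functions

Two lemmas underlie both bounds. We write $\operatorname{sd}$ for standard deviation.

**Lemma 3.1.** Let $q,\tilde q$ be nonconstant polynomials in $z$ of degree at most two.

(a) $\operatorname{Cov}(u(U_q),q)\le-\beta\operatorname{sd}(q)$.

(b) If $\operatorname{sd}(q-\tilde q)\le\varepsilon\operatorname{sd}(q)$, then $1-\tau(q,\tilde q)\lesssim\varepsilon^{2/5}$ and $\mathbb E(u(U_q)-u(U_{\tilde q}))^2\lesssim\varepsilon^{2/5}$.

*Proof.* See Appendix A.1.

**Lemma 3.2.** Let $q=\sum_i(b_iz_i+c_iz_i^2/2)$ with all $c_i>0$, and let $v_q=(a,G)$. Put $s_i^2=b_i^2+c_i^2/2$ and $s^2=\sum_is_i^2=\operatorname{Var}q$. There are numbers $\kappa_i\ge0$ and $\eta_{ik}=\eta_{ki}\ge0$ such that, with $D_i=\kappa_ic_i$ and $H_i=\eta_{ii}b_i^2$, the following hold.

(a) $a_i=-\kappa_ib_i$, $G_{ii}=H_i-D_i$, and $G_{ik}=\eta_{ik}b_ib_k$ for $i\ne k$.

(b) $D_i\gtrsim c_i/s$ and $H_i\gtrsim b_i^2/s^2$.

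(c) If $c_i\ge c_k$, then $\kappa_i\le\kappa_k$ and $D_i\ge D_k$. Also, $\sum_i(\kappa_ib_i^2+D_ic_i)\lesssim s$.

(d) There are numbers $T_{ik}$ with $\sum_{i:i\ne k}T_{ik}^2\lesssim(s_k/s)^{2/5}$ such that, for $i\ne k$ and $c_i\ge c_k$,

$$
\eta_{ik}b_i^2b_k^2\le b_i^2H_k+(c_i-c_k)|b_iT_{ik}|.
$$

(e) Suppose instead that $q=b_iz_i+\sum_{j\in I}c_jz_j^2/2$, with $b_i,c_j>0$ and $i\notin I$. Then $a_i\le0$, $G_{ii}\gtrsim b_i^2/s^2$, and $-G_{jj}\gtrsim c_j/s$ for $j\in I$. All other entries of $v_q$ vanish.

*Proof.* See Appendix A.2.

By affine invariance, every strictly convex quadratic reduces to the sphere $f(x)=|x|^2/2$. In an orthonormal eigenbasis of $C$, the sphere has the form in Lemma 3.2 up to an additive constant. The $c_i$ are then the eigenvalues of $C$, and $b_i=m_i\sqrt{c_i}$. By Lemma 3.1(a),

$$
\dot J=\operatorname{Cov}(u(U_g),f)\le-(\beta-K_w^{1/2})\,s. \tag{2}
$$

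This is the continuous-time form of the monotone improvement theorem of [1].

## 4 Premature Convergence

An axis that contributes little to $\operatorname{Var}f$ has little effect on the ranking. A surrogate can shrink the variance along such an axis at little cost in correlation. The simplest use of this observation already excludes dimension-free thresholds.

**Proposition 4.1.** Let $f(x)=|x|^2/2$, $d\ge d_0$ and $C(0)=\sigma^2I$. There is a trajectory with $1-\tau\lesssim(1+|m(0)|/\sigma)/\sqrt d$ on which $m$ is constant and $C\to0$.

*Proof.* Number the axes $0,\dots,d-1$, with $m(0)$ on axis $0$. Take $g=\Lambda z_0^2/2+S$, where $S=\sum_{j\ge1}z_j^2/2$. By Lemma 3.2, $a=0$, and $G$ is constant and diagonal with negative diagonal entries.

The entries $G_{jj}$, $j\ge1$, are equal, so (1) gives $-G_{jj}\lesssim d^{-1/2}$. For $d\ge\Lambda^2$ we have $-G_{00}\gtrsim\Lambda d^{-1/2}$. A large constant $\Lambda$ therefore makes $\sqrt{c_0}/c_1$ nonincreasing and keeps $c_0\le c_1$.

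Up to additive constants, both $g$ and $f/c_1$ are now $S$ plus a function of $z_0$ with $L^1$ norm $\lesssim1+|m(0)|/\sigma$. The density of $S$ is $\lesssim d^{-1/2}$, which gives the bound on $1-\tau$. ∎

Here the surrogate only has to outrun the other axes, which contract at rate $d^{-1/2}$. Our main result shows that it can also delay those axes by a factor exponential in $d$.

**Theorem 4.2.** Let $f(x)=|x|^2/2$ and $d\ge d_0$. There is $\sigma_0>0$, depending on $d$ and the weights, with the following property. If $m(0)\ne0$ and $C(0)=\sigma^2I$ with $\sigma\le\sigma_0|m(0)|$, then there is a trajectory such that:

1. every $g_t$ is a convex polynomial of degree at most two;
2. $1-\tau\le K2^{-d}$ and $1-\rho\le K4^{-d}$;
3. $J$ is strictly decreasing, $C(t)\to0$, and $m(t)\to m_\infty\ne0$.

**Theorem 4.3.** Let $f(x)=|x|^2/2$, $d\ge2$ and $\bar\tau<1$. There are $\gamma,\sigma_0>0$, depending on $d$, $\bar\tau$ and the weights, with the following property. If $m(0)\ne0$ and $C(0)=\sigma^2I$ with $\sigma\le\sigma_0|m(0)|$, then some trajectory with $\tau\ge\bar\tau$ satisfies

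$$
|m(t)|\ge\gamma|m(0)|\qquad\text{for all }t\le K^{-1}2^d\ln(|m(0)|/\sigma).
$$

*Proof of both theorems.* See Appendix A.3.

The construction works as follows. Along an axis on which the mean is many standard deviations from the optimum, the variance grows. An arbitrarily small tilt of the surrogate diverts this growth to a second axis. The flow must then finish optimizing the second axis before it returns to the first, and the second axis can be interrupted in the same way. With $k$ spare axes, this recursion multiplies the time by order $2^k$. During that time, a bias of order $2^{-k}$ undoes the growth along the first axis. The doubling is in the spirit of the Klee–Minty construction [13].

## 5 A Sufficient Threshold

No construction can improve Theorem 4.2 beyond the base of the exponential.

**Theorem 5.1.** There is $K>1$ with the following property. Let $d\ge1$ and $f(x)=\frac12(x-x^*)^{\mathsf T}A(x-x^*)$, with $A$ positive definite. Every trajectory with $1-\tau\le K^{-d}$, and every trajectory with $1-\rho\le K^{-d}$, satisfies

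$$
J(\theta(t))\le M\exp(-K^{-d}t),
$$

where $M<\infty$ depends only on $f$, $\theta(0)$ and the weights.

*Proof.* See Appendix A.4.

Let $\epsilon_\tau(d)$ be the supremum of the $\epsilon$ for which $1-\tau\le\epsilon$ forces $J\to\min f$ on every trajectory, for every strictly convex quadratic. Define $\epsilon_\rho(d)$ likewise. For $d\ge d_0$, Theorems 4.2 and 5.1 give

$$
K^{-d}\le\epsilon_\tau(d)\le K2^{-d},\qquad K^{-d}\le\epsilon_\rho(d)\le K4^{-d}.
$$

We now compare these results with earlier work. The closest is [1], which gives sufficient conditions for improvement in one step. The convergence analyses that we know use exact objective values. Isotropic IGO flows are treated in [3, 9]. Full covariance matrices are treated in [2] with a modified utility, in [4] under an approximation of the fitness distribution, and in [8] for a CMA-ES with step-size adaptation.

Kimura and Akimoto [12] study discrete-time Gaussian IGO with truncation weights and an infinite population on strictly convex quadratics. They prove $C\to0$, and prove convergence of the mean under an assumption that the scaled covariance matrix is well conditioned sufficiently often. Theorem 5.1 concerns a different model and makes no assumption on conditioning.

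It is well known that a collapsing variance can stall the mean; see [15] for a recent formulation without rank-based selection. What is new here is how little ranking error suffices to cause the collapse, and a guarantee of the same exponential order.

## 6 Finite Learning Rates

The trajectory of Theorem 4.2 is finely tuned, so sampling noise might be expected to destroy it. However, the surrogate can correct the noise with the same order of ranking error.

**Theorem 6.1.** Take $f$, $d$ and $\theta^{(0)}$ as in Theorem 4.2. There are $\bar\alpha,\gamma,M>0$, depending on $d$ and the weights, with the following property. Let $\bar\alpha\ge\alpha_0\ge\alpha_1\ge\dots>0$. One can choose surrogates $g_n$, not necessarily quadratic, each before the $n$th population is sampled, such that the iterates $\theta^{(n+1)}=\theta^{(n)}+\alpha_n\Delta_{g_n}$ satisfy

$$
1-\tau(\theta^{(n)})\le K2^{-d},\qquad \mathbb E_nJ(\theta^{(n+1)})<J(\theta^{(n)})
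$$

for all $n$, and, for every $N$,

$$
\Pr\Big[\min_{n\le N}J(\theta^{(n)})<\gamma|m^{(0)}|^2\Big]\le M\sum_{n<N}e^{-\gamma/\alpha_n}.
$$

Here $\mathbb E_n$ is the expectation conditional on the past.

*Proof.* See Appendix A.5.

For a constant rate $\alpha$, the algorithm therefore stalls for $e^{\gamma/(2\alpha)}$ iterations with probability tending to one as $\alpha\to0$. For $\alpha_n=\alpha/\ln(n+3)$, it stalls forever with probability tending to one, although $\sum_n\alpha_n=\infty$.

## 7 Conclusion

For fixed convex, non-affine weights, a dimension-free correlation threshold guarantees improvement of the Gaussian IGO flow on strictly convex quadratics. Global convergence requires a threshold within $e^{-\Theta(d)}$ of one. In particular, the conclusions of [1, Theorems 5.2 and 6.3] do not extend to convergence of the flow.

The results have limitations. The bases of the two exponentials do not match, and Theorem 5.1 is proved only for the mean flow. The exponential examples use adversarial surrogates and an extremely small initial step size, so they restrict what can be guaranteed and do not predict the behavior of trained models. Step-size adaptation and non-convex weights are not covered.

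## A Proof

### A.1 Proof of Lemma 3.1

We use the Carbery–Wright inequality [6]: a nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\Pr[|P|\le t\|P\|_2]\lesssim\sqrt t$. In this proof, primes denote independent copies.

(a) Since $u$ decreases, the covariance equals $-\frac12\mathbb E\big[|u(U_q)-u(U_q')|\,|q-q'|\big]$. The first factor exceeds a positive constant with probability at least $3/4$, because $U_q$ is uniform. The second exceeds a constant multiple of $\operatorname{sd}(q)$ with probability at least $3/4$, by Carbery–Wright.

(b) Let $r=q-\tilde q$. A discordant pair has $|q-q'|\le|r-r'|$. By the Carbery–Wright and Chebyshev inequalities, this has probability $\lesssim\sqrt t+\varepsilon^2/t^2$ for every $t>0$. Take $t=\varepsilon^{4/5}$ and apply (1). ∎

### A.2 Proof of Lemma 3.2

We shift $q$ by exponential variables, a classical device for Gaussian quadratic forms (see, e.g., [16]). Let $F$ and $p$ be the distribution function and density of $q$. Let $\psi=u\circ F$, and let $\xi,\tilde\xi$ be independent standard exponential variables. Define

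$$
Y_i\psi(t)=\frac{\psi(t)-\mathbb E\psi(t+c_i\xi)}{c_i},
$$

$$
\kappa_i=\mathbb EY_i\psi(q),\qquad \eta_{ik}=\mathbb EY_iY_k\psi(q),\qquad T_{ik}=\mathbb E[\psi(q)z_i(z_k^2-1)].
$$

*Identities.* Temporarily replace $\psi(t)$ by $e^{-\omega t}$, with $\omega>0$. Then $Y_i$ multiplies by $y_i=\omega/(1+\omega c_i)$, and $y_k-y_i=(c_i-c_k)y_iy_k$. Under the measure tilted by $e^{-\omega q}$, the $z_i$ are independent normal variables with means $-b_iy_i$ and variances $1-c_iy_i$. This gives the formulas in (a) and, for $i\ne k$,

$$
\kappa_k-\kappa_i=(c_i-c_k)\eta_{ik}, \tag{3}
$$

$$
(c_i-c_k)T_{ik}=b_ib_k^2(\eta_{ik}-\eta_{kk})+(c_i-c_k)c_kb_i\eta_{ik}. \tag{4}
$$

Each side of each identity integrates $\psi$ against a finite signed measure on a half-line. By uniqueness of Laplace transforms, the identities hold for $\psi=u\circ F$.

*Signs.* Let $p_i$ and $r$ be the densities of $q+c_i\xi$ and $q+c_i\xi+c_k\tilde\xi$. Almost everywhere,

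$$
p=p_i+c_ip_i'=r+(c_i+c_k)r'+c_ic_kr''.
$$

The functions $p_i,r,r'$ are absolutely continuous and vanish at infinity. We have $\kappa_i=\int\psi p_i'$ and $\eta_{ik}=\int\psi r''=-\int u'(F)pr'$. Integration by parts yields

$$
\kappa_i=\int|u'(F)|\,p\,p_i,
$$

$$
\eta_{ik}=\frac12\int u''(F)\,p\,(r^2+c_ic_kr'^2)+(c_i+c_k)\int|u'(F)|\,r'^2.
$$

Both are nonnegative.

*(b).* The interquartile interval $I_q$ of $q$ has length at most $4s$. Since $c_i\le\sqrt2s$, it can be divided into at most $6s/c_i$ cells of length at most $c_i$. Two independent copies of $q$ fall in a common cell, in a prescribed order, with probability at least $c_i/(48s)$. Hence

$$
\mathbb E[1_{I_q}(q)\,p_i(q)]\ge\frac1{48es}.
$$

On $I_q$, both $|u'(F)|$ and $u''(F)$ are $\gtrsim1$. Thus $\kappa_i\gtrsim1/s$. For $k=i$ we have $r^2+c_i^2r'^2\ge(r+c_ir')^2/2=p_i^2/2$, so Cauchy–Schwarz gives $\eta_{ii}\gtrsim1/s^2$.

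*(c).* The order of the $\kappa_i$ follows from (3). The quantity $D_i=\mathbb E[\psi(q)-\psi(q+c_i\xi)]$ increases with $c_i$, because $\psi$ is nonincreasing. Next, $\sum_i\kappa_ib_i^2=-a\cdot b\lesssim s$. Since $\kappa_i-c_i\eta_{ii}=\mathbb EY_i\psi(q+c_i\xi)\ge0$,

$$
\sum_iD_ic_i=\sum_ic_iH_i-\sum_ic_iG_{ii}\le\sum_i\kappa_ib_i^2+\sqrt2s\|G\|_F\lesssim s.
$$

*(d).* Multiply (4) by $b_i$ and use $\eta_{ik}\ge0$. To bound $T_{ik}$, let $\tilde q$ be $q$ without its $k$th summand. The functions $z_i(z_k^2-1)/\sqrt2$, $i\ne k$, are orthonormal and orthogonal to $u(U_{\tilde q})$. Apply Bessel's inequality and Lemma 3.1(b) with $\varepsilon=s_k/s$.

*(e).* Apply (a) and (b) to the variables in $I\cup\{i\}$, and let $c_i\downarrow0$. The vector $v_q$ is continuous in $q$ by Lemma 3.1(b), and $D_i=|a_i|c_i/b_i\to0$. Entries involving other variables vanish by independence. ∎

### A.3 Proof of Theorems 4.2 and 4.3

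Scale so that $|m(0)|=1$, and write $\sigma=e^{-3L}$. Fix $\delta\in(0,1]$ and $\varepsilon\in(0,1/d)$, to be chosen below. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ with $d,\delta,\varepsilon$ fixed. We write $X\approx Y$ for $X-Y=O(1)$.

We maintain an orthonormal eigenbasis of $C$, with axes $0,\dots,d-1$ oriented so that $m_i\ge0$. An axis is *idle* if $m_i=0$. Otherwise define

$$
h_i=\ln b_i,\qquad r_i=\ln(m_i/\sqrt{c_i}).
$$

Then $\ln c_i=h_i-r_i$ and $\ln m_i^2=h_i+r_i$. Axis $i$ *leads* if $\sum_{j\ne i}s_j\le\varepsilon b_i$.

#### Four moves

The differential equations below have solutions because $v_q$ is bounded and continuous in $q$. An axis on which the surrogate does not depend is left unchanged.

**Climb$(i)$.** Suppose that $i$ leads. Use $g=b_iz_i$. If $i\ne0$, we may instead *squeeze*, using $g=b_i(z_i+\delta z_0^2/2)$.

By Lemma 3.2(e), in either mode $\nu=-a_i$ and $\Gamma=G_{ii}$ are constants, with $0\le\nu\lesssim1$ and $1\lesssim\Gamma\lesssim1$. Moreover,

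$$
\dot h_i=\Gamma/2-\nu e^{-r_i},\qquad \dot r_i=-\Gamma/2-\nu e^{-r_i}.
$$

Fix $r_*$ such that $e^{-r_*}\le\varepsilon$ and $\nu e^{-r_*}\le\Gamma/4$ in both modes. We climb only while $r_i\ge r_*$, so axis $i$ keeps leading.

The *length* of a climb is the decrease in $r_i$. A climb of length $x$ takes time $\gtrsim x$. It changes $\ln m_i$ by $O(e^{-r_i})$, evaluated at the final $r_i$, and so raises $h_i$ by $x+O(1)$. Squeezing over length $x$ lowers $h_0$ by $\gtrsim\delta x$ and leaves $m_0$ fixed.

**Settle$(i)$.** Suppose that $r_i=r_*$ and $s_j=o(b_i)$ for all $j\ne i$. Put $y=m_i/\sqrt{c_i}$ and $\hat y=\max\{y,\varepsilon\}$. Use $g=c_i(\hat yz_i+z_i^2/2)$. Lemma 3.2, applied to $g$, gives

$$
\dot y=-D_i\hat y+\tfrac12y(D_i-H_i)\le-\tfrac12D_i\hat y,\qquad D_i\hat y\gtrsim\varepsilon.
$$

Thus $i$ becomes idle in time $O(1)$, and $\ln c_i$ changes by $O(1)$.

**Return$(i)$.** Suppose that $r_i\to\infty$ and that every other non-idle axis has $s_j=o(b_i)$. Let $\bar b$ be the initial value of $b_i$, and let $\bar c$ be the current sum of the idle variances.

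While $\bar c>\bar b/\varepsilon$, use $g=\sum_jc_jz_j^2/2$, summed over the idle axes with $c_j>\bar b$. These variances decrease. By Lemma 3.2(b), the logarithm of the largest decreases at a rate bounded away from zero. This stage therefore ends, and each idle variance then lies between $\min\{c_j^{\rm old},\bar b\}$ and $\min\{c_j^{\rm old},\bar b/\varepsilon\}$.

Next use $g=b_iz_i+\sum_{j\text{ idle}}c_jz_j^2/2$. By Lemma 3.2(e), $\bar c$ does not increase, and $\dot h_i=G_{ii}/2+a_ie^{-r_i}\gtrsim\varepsilon^2$ for large $L$. In time $O(1)$ we reach $b_i=2\bar b/\varepsilon^2$, and then $i$ leads.

Overall, $h_i$ and $r_i$ change by $O(1)$, and $\ln m_i$ changes by $O(e^{-r_i})$. Idle axes remain idle, with

$$
\ln c_j\approx\min\{\ln c_j^{\rm old},h_i\}. \tag{5}
$$

The error in (5) is bounded in terms of $\varepsilon$ and the weights alone.

**Branch$(i,j)$.** Suppose that $i$ leads, $j$ is idle, $c_i=o(c_j)$ and $c_j=o(b_i)$. In this move, $c_i,c_j,b_i,m_i$ denote initial values.

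In the plane of the two axes, write $B=\operatorname{diag}(\sqrt{c_i},\sqrt{c_j})M$, with $M=I$ initially, and let $\dot B=BG/2$. For a unit vector $n$, a surrogate proportional to $n\cdot z$ has $v_g=(-\nu n,\Gamma nn^{\mathsf T})$. Using it for time $t$ multiplies $M$ on the right by $I+(F-1)nn^{\mathsf T}$, where $F=e^{\Gamma t/2}$.

First use $n=(\cos\varepsilon,\sin\varepsilon)$ until $F=2$. Then $S=MM^{\mathsf T}=I+3nn^{\mathsf T}$, and both entries of $y=Se_1$ are positive. Next use $n=M^{\mathsf T}e_1/|M^{\mathsf T}e_1|$. This direction stays constant, and $S$ increases by $(F^2-1)yy^{\mathsf T}/y_1$. Stop at a value of $F$, depending only on $\varepsilon$, for which

$$
S_{11}\ge25,\qquad 0<\omega^2:=1-\frac{S_{12}^2}{S_{11}S_{22}}\le\frac{\varepsilon^2}9.
$$

The move takes time $O(1)$, so the mean moves by $O(\sqrt{c_i})$ and $O(\sqrt{c_j})$ along the two axes. Throughout, the linear coefficient of $f$ in this plane is

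$$
B^{\mathsf T}m=b_i(M^{\mathsf T}e_1+o(1)), \tag{6}
$$

and its quadratic coefficients are $o(b_i)$. Also $|M^{\mathsf T}e_1|\ge1$, and the angle between $M^{\mathsf T}e_1$ and $n$ is at most $\varepsilon$. We normalize the surrogate as $g=b_i|M^{\mathsf T}e_1|\,n\cdot z$.

Now diagonalize the new covariance matrix. Since $c_i=o(c_j)$, the axes rotate by $O(\sqrt{c_i/c_j})$, up to orientation, and

$$
c_j^+=c_j(S_{22}+o(1)),\qquad c_i^+=c_i(\omega^2S_{11}+o(1)),\qquad m_i^+=m_i(1+O(c_i/c_j)).
$$

Hence $(b_i^+)^2=b_i^2(\omega^2S_{11}+o(1))$. By (6), $(b_i^+)^2+(b_j^+)^2=b_i^2(S_{11}+o(1))$. It follows that $b_j^+\ge4b_i$ and $b_i^+\le\varepsilon b_j^+/2$.

Thus $j$ now leads, with $h_j\approx h_i$. The quantities $h_i$, $r_i$ and $\ln c_j$ have changed by $O(1)$.

#### Accuracy of the surrogates

Omit the squeezing term for the moment. For large $L$, each surrogate above satisfies $\operatorname{sd}(f-g)\le K_d\,\varepsilon\operatorname{sd}(f)$, where $K_d$ depends only on $d$. Indeed:

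- In Climb and Branch, the leading condition bounds the omitted axes. The remaining error is bounded using $e^{-r_*}\le\varepsilon$ and (6), respectively.
- In Settle, the error is at most $(\varepsilon+o(1))c_i$.
- In the first stage of Return, the error is at most $(d+2)\bar b$, while $\operatorname{sd}(f)\ge\bar b/(2d\varepsilon)$. In the second stage it is $o(\bar b)$.

The squeezing term reverses the order of two samples $z,z'$ only if $|z_i-z_i'|\le\delta|z_0^2-z_0'^2|/2$. This has probability $\lesssim\delta$. The term also changes $U_g$ by at most $\delta(1+z_0^2)$.

Both the discordance probability and $K_w^{1/2}$ obey the triangle inequality. Choose $\varepsilon$ so that $(K_d\varepsilon)^{1/5}\le\delta$. Then Lemma 3.1(b) and (1) give, in every move,

$$
1-\tau\lesssim\delta,\qquad 1-\rho\lesssim\delta^2. \tag{7}
$$

#### The recursion

Suppose that $i\ne0$ leads, with $h_i=h$ and $r_i=r=\Theta(L)$. Let $I=\{j_1,\dots,j_k\}$ consist of idle axes with $\ln c_j\approx h$. Put $x=r/(d+2)$, and define **Run$(i,I)$** as follows.

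1. Repeat $d$ times:
   - perform Climb$(i)$ for length $x$;
   - for $p=1,\dots,k$, perform Branch$(i,j_p)$, Run$(j_p,\{j_1,\dots,j_{p-1}\})$ and Return$(i)$.
2. Perform Climb$(i)$ until $r_i=r_*$, then Settle$(i)$.

Squeezing may be used during any of the climbs.

**Claim.** For large $L$, all moves are applicable, and the following hold.

- (i) At the end, all $j\in I\cup\{i\}$ are idle with $\ln c_j\ge h-O(1)$. Throughout, they satisfy $m_j^2+c_j\le e^{h+r+O(1)}$.
- (ii) Other idle axes remain idle, and their $\ln c_j$ change by $O(1)$. Other non-idle axes are unchanged, apart from squeezing.
- (iii) The total length of the climbs is $\ell_kr+O(1)$, where $\ell_k=(2-\frac2{d+2})^k\ge2^k/e$.

*Proof.* We use induction on $k$. The number of moves is bounded independently of $L$, so the $O(1)$ errors sum to $O(1)$.

We show that at the start of repetition $l$, axis $i$ leads and $\ln c_j\approx h_i\approx h+(l-1)x$ for $j\in I$. This holds for $l=1$. After the climb,

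$$
h_i\approx h+lx,\qquad r_i\approx r-lx\ge2x,\qquad \ln c_i\le h+(l-2)x+O(1).
$$

When the turn of $j_p$ comes, we still have $\ln c_{j_p}\approx h+(l-1)x$, by (5) and the inductive statement (ii). So Branch applies, and gives $h_{j_p}\approx h+lx$ and $r_{j_p}\approx x$.

The preceding Return has left $j_1,\dots,j_{p-1}$ with $\ln c_j\approx h+lx$, so the recursive call applies. The next Return applies because the other non-idle axes have $s_j\le\varepsilon e^h=o(b_i)$. By (i) and (5), it leaves $j_1,\dots,j_p$ with $\ln c_j\approx h+lx$. This establishes the invariant for $l+1$.

The last climb has length $2x+O(1)$, so Settle applies. This gives the first part of (i). For the second part, note that $\ln m_i^2\approx h+r$ until Settle, and that each recursive call starts with $h_{j_p}+r_{j_p}\le h+r$.

Statement (ii) follows from (5) and induction, since the other idle axes start with $\ln c_j\le h+O(1)$.

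Finally, the lengths obey

$$
\ell_k=1+\frac d{d+2}\sum_{p=0}^{k-1}\ell_p.
$$

Its solution is the one in (iii), and the inequality there holds because $k\le d+1$. ∎

#### Initialization

Call a state *ready* if axis $0$ leads, $r_0\ge3L$, and all other axes are idle with $\ln c_j\approx h_0$.

Every orthonormal basis diagonalizes $C(0)$. Choose one with $m_0=\varepsilon/2$, $m_1=\sqrt{1-\varepsilon^2/4}$ and all other $m_j=0$. Axis $1$ leads for large $L$. Climb it until $r_1=r_*$, squeezing until $h_0$ has fallen by $\sqrt L$. Then perform Settle$(1)$ and Return$(0)$. Now

$$
\ln c_1\approx h_0\approx-3L-\sqrt L,\qquad \ln c_0\approx-6L-2\sqrt L,\qquad \ln c_j\approx-6L\quad(j\ge2).
$$

For each $j\ge2$ in turn, we can therefore perform Branch$(0,j)$, Run$(j,\emptyset)$ and Return$(0)$. The resulting state is ready, and $m_0=(1+o(1))\varepsilon/2$.

#### One round

Start from a ready state, with $h_0=h$ and $r_0=r\ge3L$. Climb axis $0$ for length $L$. Then, for $j=1,\dots,d-1$, perform Branch$(0,j)$, Run$(j,\{1,\dots,j-1\})$ and Return$(0)$.

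These moves apply exactly as in the Claim. At each of these branches, $c_0/c_j=O(e^{2L-r})$ and $c_j/b_0=O(e^{-L})$, and afterwards $r_j\approx L$. All estimates are uniform in $h$ and in $r\ge3L$.

The last Run has total climb length at least $2^{d-2}L/e-O(1)$. During the round, $\ln m_0$ and the direction of axis $0$ change by $O(e^{(2L-r)/2})$. In particular, $|m|\ge\varepsilon/4$ throughout.

*Theorem 4.3.* Choose $\delta$ so that (7) gives $\tau\ge\bar\tau$. Perform the initialization and one round without squeezing, and then use $g=f$. The round takes time $\gtrsim2^dL$, so the theorem holds with $\gamma=\varepsilon/4$.

*Theorem 4.2.* Take $\delta=K'2^{-d}$, with $K'$ large and $d_0$ such that $\delta\le1$. Squeezing throughout the last Run of a round would then lower $h_0$ by more than $3L$. That Run starts with $h_0\approx h+L$, so we can squeeze until $h_0=h-L$ and then stop squeezing.

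Before the last Return, all idle variances exceed $b_0$. After it, the state is ready, with $h_0\approx h-L$ and $r_0\approx r+L$. The error in $\ln c_j\approx h_0$ is only that of (5), so it does not accumulate between rounds.

Repeat the round forever. Each round takes time $\gtrsim L$, so this defines a trajectory for all $t\ge0$. After $n$ rounds, $r_0\ge3L+nL/2$. The changes in $\ln m_0$ and in the direction of axis $0$ are therefore summable, with sum $o(1)$. Hence $|m(t)|\ge\varepsilon/4$ for all $t$.

By (i), all variances and all $m_j^2$, $j\ne0$, are at most $e^{h+2L+O(1)}$ during a round. Since $h\to-\infty$, we get $C\to0$ and $m\to m_\infty\ne0$. Finally, (7) gives the correlation bounds, and (2) gives $\dot J<0$ for $d\ge d_0$. ∎

### A.4 Proof of Theorem 5.1

Assume $f(x)=|x|^2/2$. The velocity in the coordinates $z$ is $v_f+(\tilde a,\tilde G)$. Suppose that $|\tilde a|,\|\tilde G\|_F\le\delta$.

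The ordered eigenvalues $c_1\ge\dots\ge c_d$ are locally Lipschitz in $t$. Fix a time at which they and $\theta$ are differentiable and the flow equation holds. Choose an eigenbasis that also diagonalizes the compression of $\dot C$ to each eigenspace. First-order perturbation theory and Lemma 3.2, applied to $f$, give

$$
\frac{d}{dt}\ln c_j\ge H_j-D_j-\delta. \tag{8}
$$

Put $Q_j=H_j+D_j$. By Lemma 3.2(b), $Q_j\gtrsim s_j^2/s^2$, and hence $\sum_jQ_j\gtrsim1$.

#### Truncated objectives

Let $\phi(x)=1-(1-x)_+^2$. On $[0,\infty)$ it is concave and continuously differentiable, with $\min\{x,1\}\le\phi(x)\le\min\{2x,1\}$. Define

$$
V_j=m^{\mathsf T}\phi(C/c_j)m+\operatorname{Tr}C.
$$

This discounts the part of $2J$ that comes from the mean along axes of variance below $c_j$. In particular, $V_d=2J$.

Fix $j$, and write $\phi_i=\phi(c_i/c_j)$ and $n_i=\phi_im_i^2$, so that $V_j=\sum_i(n_i+c_i)$. Since $b_i^2\le c_1n_i$, we have $s^2\le c_1V_j$, and so $s\le V_j$.

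Lemma 3.2(c) gives

$$
D_j(n_i+c_i)\le\kappa_ib_i^2+D_ic_i\quad(i\le j),\qquad
D_j(n_k+c_k)\le2\kappa_kb_k^2+c_jD_k\quad(k>j).
$$

Summing and dividing by $V_j\ge c_j$, we obtain

$$
D_j\le K\frac s{V_j}+\sum_{k>j}D_k. \tag{9}
$$

#### The derivative of $V_j$

Let $\omega_{ik}=(\phi_i-\phi_k)/(c_i-c_k)$, interpreted as $\phi'(c_i/c_j)/c_j$ when $c_i=c_k$. It vanishes if $i,k\le j$. By concavity,

$$
0\le\omega_{ik}\le\min\{\phi_i/c_i,\ \phi_k/c_k\},\qquad \omega_{ik}|c_i-c_k|\le1. \tag{10}
$$

The derivative of a $C^1$ matrix function acts, in an eigenbasis, by entrywise multiplication with divided differences [5, Theorem V.3.3]. With the cutoff $c_j$ held fixed, a velocity $(a,G)$ therefore changes $V_j$ at rate

$$
2\sum_i\phi_ib_ia_i+\sum_ic_iG_{ii}+\sum_{i,k}\omega_{ik}b_ib_kG_{ik}. \tag{11}
$$

We bound three contributions to $\dot V_j$.

*The surrogate error.* We have $\phi_i^2b_i^2\le n_ic_i$ and, by (10), $(\omega_{ik}b_ib_k)^2\le n_in_k$. By Cauchy–Schwarz, $(\tilde a,\tilde G)$ contributes at most $2\delta V_j$ to (11).

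*The exact velocity.* By Lemmas 3.1(a) and 3.2(a), the first two sums in (11) total at most $-2\beta s+2\sum_{k>j}\kappa_kb_k^2$. By Lemma 3.2(d) and (10), the third is at most

$$
\sum_{k>j}\Big(n_kH_k+2\sum_{i<k}(n_iH_k+|b_iT_{ik}|)\Big)
\le\sum_{k>j}\Big(2V_jH_k+Ks\,(s_k/s)^{1/5}\Big).
$$

*The moving cutoff.* This contributes $-W\frac d{dt}\ln c_j$, where

$$
0\le W=\sum_{k>j}\omega_{kk}b_k^2\le\min\Big\{V_j,\ \frac2{c_j}\sum_{k>j}b_k^2\Big\}.
$$

By (8) and $\kappa_j\le\kappa_k$, the contribution is at most $\delta V_j+2\sum_{k>j}\kappa_kb_k^2$.

Now $\kappa_kb_k^2=|a_kb_k|\lesssim s_k\le s(s_k/s)^{1/5}$. Adding the three contributions gives

$$
\dot V_j\le-2\beta s+\sum_{k>j}\Big(2V_jH_k+Ks\,(s_k/s)^{1/5}\Big)+3\delta V_j.
$$

For $x\ge0$ and $l\ge1$, we have $Kx^{1/5}\le\beta2^{-l}+K'512^lx^2$. Indeed, if the left side exceeds $\beta2^{-l}$, then $x^{-9/5}\le(K2^l/\beta)^9$. Apply this with $x=s_k/s$ and $l=k-j$. Using $s\le V_j$ and $s_k^2/s^2\lesssim Q_k$, we get

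$$
\frac d{dt}\ln V_j\le-\beta\frac s{V_j}+K\sum_{k>j}512^{k-j}Q_k+3\delta. \tag{12}
$$

#### A Lyapunov function

Let $\Psi_j=N\ln V_j-\ln c_j$, where $N\ge2$ and $N\beta$ is at least twice the constant in (9). By (8), $-\frac d{dt}\ln c_j\le2D_j-Q_j+\delta$. Combining this with (9) and (12) gives

$$
\dot\Psi_j\le-Q_j+\sum_{k>j}R^{k-j}Q_k+4N\delta,
$$

for some $R\ge N$ depending only on the weights.

Set $Z=\sum_{j=1}^d(3R)^j$ and $\Psi=Z^{-1}\sum_j(3R)^j\Psi_j$. Since $\sum_{l\ge1}3^{-l}=1/2$, almost everywhere

$$
\dot\Psi\le-\frac1{2Z}\sum_k(3R)^kQ_k+4N\delta\le-\frac{\beta'}Z+4N\delta,
$$

where $\beta'>0$ depends only on the weights. If $\delta\le\beta'/(8NZ)$, then $\Psi(t)\le\Psi(0)-\beta't/(2Z)$.

It remains to compare $\Psi$ with $J$. Put $\Lambda=\ln(2J/c_d)\ge0$. Then

$$
\Psi_d=(N-1)\ln(2J)+\Lambda,\qquad \Psi_j\ge(N-1)\ln c_d=(N-1)(\ln(2J)-\Lambda).
$$

Because $(N-1)\sum_{j<d}(3R)^j\le(3R)^d$, it follows that $\Psi\ge(N-1)\ln(2J)$.

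Finally, $Z\le2(3R)^d$. By (1), under either hypothesis of the theorem we may take $\delta^2\lesssim K^{-d}$. A sufficiently large $K$ gives both the condition on $\delta$ and the stated rate. ∎

### A.5 Proof of Theorem 6.1

Scale so that $|m^{(0)}|=1$. Let $\theta^*(t)$ be the trajectory of Theorem 4.2, so that $J(\theta^*(t))\ge\varepsilon^2/32$. Carry a frame $B(t)$ along it by $\dot B=BG/2$. In this frame its velocity $v(t)$ satisfies $\|v(t)-v_f(t)\|\le\delta_1:=K'2^{-d}$.

Put $p=3\delta_1/\beta$, which is less than one for $d\ge d_0$, and put $t_n=(1-p)\sum_{k<n}\alpha_k$. Constants in $O(\cdot)$ may now depend on $d$ and the weights.

In the coordinates $y=B(t_n)^{-1}(x-m^*(t_n))$, write the sampling distribution as $\mathcal N(\mu_n,I+S_n)$. The tracking error is $e_n=(\mu_n,S_n)$, with $e_0=0$. Fix a small $\varrho\le1/4$. If $\|e_n\|\le\varrho$, then

$$
\operatorname{Tr}C\ge(1-\sqrt2\varrho)\operatorname{Tr}C^*,\qquad |m|^2\ge\tfrac12|m^*|^2-\varrho^2\operatorname{Tr}C^*.
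$$

Hence $J(\theta^{(n)})\ge J(\theta^*(t_n))/2\ge\varepsilon^2/64$. It suffices to bound the probability that $e_n$ leaves this ball. From the first exit on, we use $g_n=f$.

#### The surrogate

Before the exit, let $q(y)=\mu_n\cdot y+y^{\mathsf T}S_ny/2$, or $q=f$ if $e_n=0$. By Lemma 3.1(a), $\langle v_q,e_n\rangle\le-\beta\|e_n\|$.

Let $E$ be the set where the fractional part of $Ry_1$ is less than $p$, with $R$ large. Define

$$
g_n=U_q\ \text{ on }E,\qquad g_n=U_f\ \text{ off }E,
$$

where both ranks are computed under $\mathcal N(0,I)$. The level sets of $g_n$ have measure zero.

As $R\to\infty$, we have $\mathbb E[h1_E]\to p\,\mathbb Eh$, uniformly for $h$ in a compact subset of $L^1(\mathcal N(0,I))$. Centered quadratics of unit variance form a compact set, and their ranks depend continuously on them in probability, by Lemma 3.1(b). So, under $\mathcal N(0,I)$ and uniformly in $f$ and $q$, the distribution function of $g_n$ tends to the uniform one, and

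$$
v_{g_n}\to(1-p)v_f+pv_q.
$$

Two points outside $E$ are ordered as by $f$. Thus $1-\tau\le4p+o(1)$.

Passing to $\mathcal N(\mu_n,I+S_n)$ changes the density by $O(\varrho)$ in $L^1$ with weight $1+|y|^2$. It therefore changes $\tau$ and the expected update by $O(\varrho)$, uniformly over surrogates. For large $R$ and small $\varrho$, we obtain $1-\tau(\theta^{(n)})\le5p\lesssim2^{-d}$. For large $d_0$ and small $\bar\alpha$, [1, Theorem 5.2] then gives the expected decrease of $J$.

#### The tracking error

Let $X_n$ be $\Delta_{g_n}$ in the coordinates $y$, and let $\bar v_n$ be the average of $v(t)$ over $[t_n,t_{n+1}]$. Expanding the change of frame gives

$$
e_{n+1}-e_n=\alpha_n\big(X_n-(1-p)\bar v_n\big)+O\big(\alpha_n(\varrho+\alpha_n)(1+\|X_n\|)\big).
$$

The density estimate above also gives $\|\bar v_n-v_f(t_n)\|\le\delta_1+O(\alpha_n)$. Since $p\beta=3\delta_1$, we can choose $R$, $\varrho$ and $\bar\alpha$ so that

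$$
\mathbb E_n\langle e_{n+1}-e_n,e_n\rangle\le-\alpha_n\delta_1\|e_n\|.
$$

The norm $\|X_n\|$ is bounded by a quadratic in the Gaussian samples. So $\|e_{n+1}-e_n\|/\alpha_n$ has a uniformly bounded exponential moment. After reducing $\bar\alpha$,

$$
\mathbb E_n\|e_{n+1}\|-\|e_n\|\le-\alpha_n\delta_1/2\qquad\text{whenever }\varrho/2\le\|e_n\|\le\varrho.
$$

We finish with Hajek's exponential drift argument [11]. For $n\ge k$, we have $\alpha_n/\alpha_k\le1$. For a sufficiently small $\zeta>0$, Taylor's formula gives, in this annulus,

$$
\mathbb E_n\exp\frac{\zeta(\|e_{n+1}\|-\|e_n\|)}{\alpha_k}
\le1-\frac{\zeta\delta_1\alpha_n}{2\alpha_k}+O\Big(\frac{\zeta^2\alpha_n^2}{\alpha_k^2}\Big)\le1.
$$

Suppose that $\|e_k\|<\varrho/2$ and no exit has occurred. Then $\mathbb E_k\exp(\zeta\|e_{k+1}\|/\alpha_k)=O(e^{\zeta\varrho/(2\alpha_k)})$. By the maximal inequality for nonnegative supermartingales [7], the probability of exceeding $\varrho$ before next being below $\varrho/2$ is $O(e^{-\zeta\varrho/(2\alpha_k)})$.

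Every exit by time $N$ is preceded by such an index $k<N$. Summing over $k$ proves the theorem, with $\gamma=\min\{\varepsilon^2/64,\zeta\varrho/2\}$. ∎

## References

1. Y. Akimoto. Monotone improvement of information-geometric optimization algorithms with a surrogate function. *GECCO*, 2022.
2. Y. Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. *GECCO*, 2012.
3. Y. Akimoto, A. Auger and N. Hansen. Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. *PPSN XII*, 2012.
4. H.-G. Beyer. Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry. *Evolutionary Computation* 22, 2014.
5. R. Bhatia. *Matrix Analysis*. Springer, 1997.
6. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 2001.
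7. J. L. Doob. *Stochastic Processes*. Wiley, 1953.
8. A. Gissler. *Linear convergence of evolution strategies with covariance matrix adaptation*. PhD thesis, Institut Polytechnique de Paris, 2024.
9. T. Glasmachers. Convergence of the IGO-flow of isotropic Gaussian distributions on convex quadratic problems. *PPSN XII*, 2012.
10. N. Hansen. A global surrogate assisted CMA-ES. *GECCO*, 2019.
11. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.
12. R. Kimura and Y. Akimoto. Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.
13. V. Klee and G. J. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.
14. Y. Ollivier, L. Arnold, A. Auger and N. Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. *JMLR* 18, 2017.
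15. B. J. Ridenhour. Stability of equilibria in discrete-time modified-gradient systems and the multivariate breeder's equation. arXiv:2611.14756, 2026.
16. G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields* 126, 2003.
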